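# On the Convergence Time of a Factorized Distribution Algorithm with a Fixed Truncation Threshold

Claude

*Autonomous unpublished manuscript*

**Non-Technical Abstract**

An Estimation of Distribution Algorithm keeps the candidate solutions that reach some standard of quality. It then builds new candidates by drawing each component separately from those it kept. Good components need not fit together, so some new candidates miss the standard. We ask how many rounds pass before most candidates meet a fixed standard, when quality is a sum over the components and the population is infinite. We determine the worst case up to a constant factor. Raising a tiny success rate to one half takes a number of rounds that is unbounded, but grows only like the iterated logarithm. Removing the last failures is much slower.

**Abstract**

Zhang proved that the infinite-population Factorized Distribution Algorithm (FDA) on a sum of two separate subfunctions selects a fraction of its population that tends to one, if the truncation threshold stays bounded away from the maximum. We determine how fast this happens when the threshold is constant. Let the objective be a sum of $m\ge2$ subfunctions whose variables are disjoint apart from one common overlap. Let the initial density factorize accordingly and give probability at least $\delta\le 1/2$ to the points above the threshold. The worst-case number of generations until the selected fraction reaches $1-\varepsilon$, for $\varepsilon\le1/4$, is
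$$\Theta\left(\log^*\min\{m,1/\delta\}+\frac{1}{m\varepsilon(\varepsilon^{-1/m}-1)}\right),$$
with absolute constants. The lower bounds hold for continuous objectives and a uniform initial density. The upper bound rests on a dimension-free inequality: if a sum of independent variables reaches a level with probability $\alpha$, then under the product of its conditional marginals it does so with probability at least $10^{-4}/\ln(e/\alpha)$.

**Keywords:** Estimation of Distribution Algorithms, Factorized Distribution Algorithms, Truncation Selection, Convergence Time, Lower Bounds, Infinite Population.

## 1 Introduction

Estimation of Distribution Algorithms (EDAs) alternate between selecting good solutions and fitting a probability model to them. The Univariate Marginal Distribution Algorithm [3] fits a product of marginals. FDA [2] fits a factorization that follows the additive structure of the objective. Selection creates dependencies that these models discard, so the offspring of selected solutions may fall below the level at which their parents were selected.

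Zhang [1] showed that this loss does not prevent global convergence for sums of two subfunctions. Both of his convergence theorems rest on his Lemma 1. It states that, without overlap, the selected fraction $\alpha(t)$ tends to one if the threshold stays bounded away from the maximum. The lemma gives no rate. Related work falls into two groups:

- *Results on the dynamics.* For a constant threshold, $\alpha(t)$ is nondecreasing. On finite spaces this is an instance of the Baum–Eagon inequality [4]. For general models it follows from the argument by which Akimoto and Ollivier [5] prove quantile improvement; see also Guilmeau et al. [6]. Kimura and Akimoto [7] study convergence for Gaussian models. The runtime results surveyed in [8] mostly concern particular benchmark functions.
- *Results on conditioned sums.* The Gibbs conditioning principle [9] describes the marginals of a conditioned sum asymptotically, for identically distributed summands. Keller and Klein [10] proved that a halfspace of measure $\varepsilon\le 1/2$ in the uniform Boolean cube has degree-one Fourier weight $\Theta(\varepsilon^2\log(1/\varepsilon))$.

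We know of no earlier bound on the time in Zhang's lemma that is uniform over objectives and initial densities.

The purpose of this paper is to find the best such bound. No rate can hold for arbitrary threshold sequences, because the threshold may stay below the minimum of the objective for as long as one likes. We therefore keep it constant. We obtain the worst-case time up to an absolute factor, simultaneously in the number $m$ of subfunctions, the initial selected fraction $\delta$ and the accuracy $\varepsilon$ (Theorems 8 and 9). In particular:

- For Zhang's two subfunctions, with or without overlap, $1-\alpha(t)=O(t^{-2})$, and this order is optimal.
- For fixed $m$, the worst-case order of $1-\alpha(t)$ is $t^{-m/(m-1)}$. Over all $m$, with $\delta$ fixed, it is $1/(t\ln t)$.
- Without overlap, the worst-case time to reach $\alpha(t)\ge1/2$ is $\log^*\min\{m,1/\delta\}$, up to an additive constant.

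The proof also extends the lower bound of Keller and Klein from uniform bits to arbitrary independent summands. All the results concern infinite populations, and we have not tried to optimize the constants.

## 2 Factorized Distribution Algorithm

We consider the problem
$$\max f(X)=f_1(X_0,X_1)+\cdots+f_m(X_0,X_m),\qquad m\ge2. \tag{1}$$
Here $X_0,\dots,X_m$ are disjoint blocks of variables, and the overlap $X_0$ may be empty. Each variable may be continuous or discrete, with densities taken with respect to Lebesgue or counting measure. The $f_i$ are arbitrary real measurable functions. The problem in [1] has $m=2$ and continuous $f_i$.

### 2.1 The algorithm

Fix a threshold $\beta$, and let $A=\{f\ge\beta\}$.

**Step 0 Initialization** Draw a population from an initial density.

**Step 1 Truncation Selection** Keep the points that lie in $A$.

**Step 2 Estimation** From these points, estimate the law of $X_0$ and the law of each $X_i$ given $X_0$.

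**Step 3 Sampling** Draw a new population by sampling $X_0$, and then $X_1,\dots,X_m$ independently given $X_0$. Return to Step 1.

### 2.2 The model of infinite population

As in [1], an infinite population is a density $p(X,t)$, and the algorithm is the iteration
$$\alpha(t)=\int_Ap(X,t)\,dX,\qquad p^s(X,t)=\frac{1_A(X)\,p(X,t)}{\alpha(t)},$$
$$p(X,t+1)=p^s(X_0,t)\prod_{i=1}^mp^s(X_i\mid X_0,t). \tag{2}$$

An *instance* consists of $f$, $\beta$ and an initial density that factorizes as in (2) and has $\alpha(0)>0$. Let $T(m,\delta,\varepsilon)$ be the supremum of
$$\min\{t:\alpha(t)\ge1-\varepsilon\}$$
over all instances with $m$ subfunctions, no overlap and $\alpha(0)\ge\delta$.

We write $\log^*x$ for the number of times $\ln$ must be applied to $x$ to obtain a value at most 1. We also put
$$\varphi_m(x)=m(x^{-1/m}-1),\qquad 0<x\le1.$$
This function decreases in $x$ and in $m$, tends to $\ln(1/x)$ as $m\to\infty$, and satisfies
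$$\ln(1/x)\le\varphi_m(x)\le2x^{-1/2}. \tag{3}$$
The letters $c$ and $C$, and all $O(1)$ terms, denote absolute constants.

We use Harris's inequality [11]: under a product law on $R^m$, two bounded coordinatewise nondecreasing functions have nonnegative covariance.

## 3 Theoretical Analysis of the Convergence Time

We first bound the progress made in one generation. We then construct slow instances, and finally determine the convergence time without and with overlap.

### 3.1 One generation without overlap

In this subsection we assume that

(A1.1) $X_0=\emptyset$, the current population is a product law $P$, and $\alpha=P(A)\in(0,1)$.

In Lemmas 2–4 we also assume that

(A1.2) no $Z_i=f_i(X_i)$ has an atom.

The second assumption is removed in Theorem 5.

Let $\pi=P(\cdot\mid A)$, and let $P'$ be the product of the marginals of $\pi$. Thus $P'$ is the next population. Expectations under $P$, $\pi$ and $P'$ are written $E$, $E_\pi$ and $E'$. Put
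$$\alpha'=P'(A),\qquad w_i=P(A\mid X_i),\qquad g_i=w_i/\alpha,$$
$$D_i=E[g_i\ln g_i],\qquad W=\sum_i\operatorname{Var}(w_i).$$
The density of $P'$ with respect to $P$ is $\prod_ig_i$. The first inequality of the next lemma is the known monotonicity argument [4, 5].

**Lemma 1** *We have $\alpha'\ge\alpha\exp(\sum_iD_i)\ge\alpha+W/2$. In particular, $\sum_iD_i\le\ln(1/\alpha)$.*

**Proof:** By Jensen's inequality,
$$\alpha'=\alpha E_\pi\prod_ig_i\ge\alpha\exp\Big(\sum_iE_\pi\ln g_i\Big)=\alpha\exp\Big(\sum_iD_i\Big).$$
On $(0,1/\alpha]$ the second derivative of $u\ln u-u+1$ is at least $\alpha$. Hence $D_i\ge\frac\alpha2E(g_i-1)^2=\operatorname{Var}(w_i)/(2\alpha)$, which gives the second inequality. The last statement follows from $\alpha'\le1$. ∎

The $Z_i$ may have no moments, so we clip them. Fix a product law under which they have no atoms. Subtract from each $Z_i$ a median, and adjust $\beta$ accordingly. For a scale $s>0$, define
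$$\xi_i=\max\{-1,\min\{1,Z_i/s\}\},\qquad Y=\sum_i\xi_i,$$
$$U=Y-EY,\qquad V=\sum_iE\xi_i^2.$$
As a function of $s$, the quantity $V$ is continuous and nonincreasing. It tends to $m$ as $s\to0$ and to $0$ as $s\to\infty$.

Once $s$ is chosen, we divide the $Z_i$ and $\beta$ by it, so that $s=1$. Let $U_{-i}$ be $U$ without its $i$-th term $\xi_i-E\xi_i$. The next lemma is the standard fourth moment method [12].

**Lemma 2** *If $V\le1/16$, then*

(i) *$|E\xi_i|\le1/4$, $\ \sum_iP(|Z_i|>1)\le V$, and $EU_{-i}^2\le EU^2\le V$;*

(ii) *$EU^+=EU^-\ge V/11$ and $P(U\ge V/22)\ge V/484$.*

**Proof:** Part (i) is immediate.

Since $\xi_i$ has median zero, the Cauchy–Schwarz inequality gives $(E\xi_i^{\pm})^2\le E\xi_i^2/2$. Hence $(E\xi_i)^2\le E\xi_i^2/2$, and $\sigma^2=EU^2\ge V/2$. The terms of $U$ are bounded by 2, so $EU^4\le4\sigma^2+3\sigma^4\le7\sigma^2$. Hölder's inequality now gives
$$2EU^+=E|U|\ge\frac{\sigma^3}{(EU^4)^{1/2}}\ge\frac{V}{2\sqrt7},$$
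so $EU^+\ge V/11$. Finally,
$$V/11\le EU^+\le V/22+\sqrt{V\,P(U\ge V/22)}.\qquad ∎$$

**Lemma 3** *With $L=\ln(e/\alpha)$,*
$$\alpha'\ge\max\left\{\frac1m,\ \frac{10^{-4}}{L}\right\}. \tag{4}$$

**Proof:** The first bound is a cyclic averaging argument. Draw $m$ independent points from $\pi$, and write their vectors $(Z_1,\dots,Z_m)$ as the rows of a matrix. Each of its $m$ cyclic diagonals has the law that this vector has under $P'$. The entries of the matrix add up to at least $m\beta$, so some diagonal has sum at least $\beta$. Therefore $m\alpha'\ge1$.

For the second bound, apply the clipping under $P'$. Thus the medians, $U$ and $V$ all refer to $P'$. Put
$$\eta=\sum_iP'(Z_i>s),\qquad \eta_0=\frac1{1408L}.$$
By (A1.2), $\eta$ is continuous in $s$, and it decreases to zero. Choose the smallest $s$ with $V\le1/16$ and $\eta\le\eta_0$. At least one of these two inequalities is then an equality. Normalize to $s=1$.

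Since $Y$ is a sum of functions of single blocks, it has the same mean under $\pi$ and $P'$. Call this mean $\mu$. We prove three claims.

**Claim 1** $\ \mu-EY\le2L$.

Let $H_i^2=E(\sqrt{g_i}-1)^2$. The squared Hellinger distance is at most the relative entropy, so $H_i^2\le D_i$. From the identity $g_i-1=2\sqrt{g_i}(\sqrt{g_i}-1)-(\sqrt{g_i}-1)^2$ and $|\xi_i|\le1$, we obtain
$$E'\xi_i-E\xi_i=E[\xi_i(g_i-1)]\le2H_i(E'\xi_i^2)^{1/2}+H_i^2\le E'\xi_i^2+2D_i.$$
Summing and using Lemma 1 gives $\mu-EY\le V+2\ln(1/\alpha)\le2L$.

**Claim 2** $\ \beta\le\mu+1/352$.

Let $J$ be the event that some $Z_i>1$, and let $\theta=\pi(J)$. Then $\theta\le\eta\le\eta_0<1/2$.

On $A\setminus J$ we have $Y\ge\sum_iZ_i\ge\beta$. The event $A\cap J$ is increasing in $(Z_1,\dots,Z_m)$, so Harris's inequality under $P$ gives $E_\pi[Y1_J]\ge\theta EY$. Therefore
$$\mu\ge(1-\theta)\beta+\theta EY.$$
By Claim 1, $(1-\theta)(\beta-\mu)\le\theta(\mu-EY)\le2L\eta_0$. Hence $\beta-\mu\le4L\eta_0=1/352$.

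**Claim 3** $\ P'(U\ge1/352)\ge1/(7744L)$.

If $V=1/16$, this follows from Lemma 2(ii) and $L\ge1$.

Otherwise $\eta=\eta_0$. Consider the disjoint events
$$F_i=\{Z_i>1,\ \ Z_j\le1\text{ for all }j\ne i,\ \ U_{-i}\ge-1/2\}.$$
By independence and Chebyshev's inequality,
$$P'(F_i)\ge P'(Z_i>1)(1-\eta-4V)\ge\tfrac12P'(Z_i>1).$$
On $F_i$ we have $U\ge1-\frac14-\frac12=\frac14$. Thus $P'(U\ge1/4)\ge\eta_0/2=1/(2816L)$, and Claim 3 holds.

Now let $N$ be the event that all $Z_i\ge-1$. Then $P'(N)\ge15/16$, and $\sum_iZ_i\ge Y$ on $N$. By Claim 2, the set $A$ contains $N\cap\{U\ge1/352\}$. Both of these events are increasing. Harris's inequality under $P'$ and Claim 3 give
$$\alpha'\ge\frac{15}{16}\cdot\frac1{7744L}\ge\frac{10^{-4}}L.\qquad ∎$$

Lemma 3 is useful when $\alpha$ is small. Applied to the rejected points, it also controls the last phase of the run.

**Lemma 4** *Let $\varepsilon=1-\alpha$. Then*

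(i) *$W\ge2^{-13}\min\{\alpha,\varepsilon\}^3$;*

(ii) *$W\ge\varepsilon^2\varphi_m(\varepsilon)/4$ if $\varepsilon<\varepsilon_0$, where $\varepsilon_0\in(0,1/4)$ is an absolute constant.*

**Proof:** (i) This time apply the clipping under $P$, and choose $s$ so that $V=\min\{\alpha,\varepsilon\}/8$. Let $\bar A=\{Y\ge\beta\}$. The events $A$ and $\bar A$ differ only when some $|Z_i|>1$. Hence $\bar A$ and its complement both have probability at least $7V$.

The event $\bar A$ has the form $\{U\ge u\}$. If $u\ge0$, then $E[U\mid\bar A]\ge EU^+$. If $u<0$, then $E[-U\mid\bar A^c]\ge EU^-$. Since $EU=0$, in both cases
$$E[U1_{\bar A}]\ge7V\cdot V/11. \tag{5}$$

On $A\setminus\bar A$ some $Z_i$ exceeds 1. When $Z_i>1$ we have $U\ge\frac34+U_{-i}$, and hence $U^-\le U_{-i}^2/3$. Similarly, on $\bar A\setminus A$ some $Z_i<-1$, and then $U^+\le U_{-i}^2/3$. By independence and Lemma 2(i),
$$E[U(1_A-1_{\bar A})]\ge-\frac13\sum_iP(|Z_i|>1)\,EU_{-i}^2\ge-\frac{V^2}3. \tag{6}$$
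Adding (5) and (6), and using the Cauchy–Schwarz inequality,
$$\frac{V^2}4\le E[U1_A]=\sum_i\operatorname{Cov}(\xi_i,w_i)\le\sqrt{VW}.$$
Thus $W\ge V^3/16$, which is (i).

(ii) Up to a null set, $B=A^c$ is the event $\{\sum_i(-Z_i)\ge-\beta\}$. The marginals of $P(\cdot\mid B)$ have densities $h_i=(1-w_i)/\varepsilon$ with respect to those of $P$. Put $b=\max\{1/m,\ 10^{-4}/\ln(e/\varepsilon)\}$. Lemma 3 applied to $B$, followed by the Cauchy–Schwarz inequality, gives
$$b^2\le\Big(E\Big[1_B\prod_ih_i\Big]\Big)^2\le\varepsilon\prod_iEh_i^2=\varepsilon\prod_i\Big(1+\frac{\operatorname{Var}(w_i)}{\varepsilon^2}\Big).$$
By the arithmetic–geometric mean inequality,
$$W\ge m\varepsilon^2\big((b^2/\varepsilon)^{1/m}-1\big). \tag{7}$$

Choose $\varepsilon_0$ so that $(10^{-4}/\ln(e/\varepsilon))^2\ge\sqrt\varepsilon$ for all $\varepsilon<\varepsilon_0$. We also have $b^{2/m}\ge m^{-2/m}\ge0.47$. With $y=\varepsilon^{-1/m}$, it follows that
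$$(b^2/\varepsilon)^{1/m}-1\ge\max\{\sqrt y-1,\ 0.47y-1\}\ge(y-1)/4.$$
The last step uses the first term if $y\le9$ and the second term otherwise. Substituting in (7) proves (ii). ∎

**Theorem 5** *Assume only (A1.1), and let $\varepsilon=1-\alpha$. Then*

(a) *$\alpha'\ge\max\{1/m,\ 10^{-4}/\ln(e/\alpha)\}$;*

(b) *$\alpha'\ge\alpha+2^{-14}\min\{\alpha,\varepsilon\}^3$;*

(c) *$\alpha'\ge\alpha+\varepsilon^2\varphi_m(\varepsilon)/8$ if $\varepsilon<\varepsilon_0$.*

**Proof:** Under (A1.2), these are Lemmas 1, 3 and 4.

In general, add to block $i$ an independent variable $R_i$, uniform on $[0,1]$, and replace $Z_i$ by $Z_i+hR_i$ with $h>0$. Then (A1.2) holds. As $h\downarrow0$, the selected sets decrease to $A$, and the conditional probabilities $w_i$ converge pointwise and boundedly. Hence $\alpha$, $W$ and $\alpha'=\alpha^{-m}E[1_A\prod_iw_i]$ converge to their original values. The inequalities pass to the limit. ∎

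The same limit applies to Lemma 4. With (3), it gives $W\ge c\,\varepsilon^2\ln(1/\varepsilon)$ for $\varepsilon\le1/2$ and arbitrary independent summands. For uniform bits this is the lower bound in [10].

The law $P'$ is also the product law that the cross-entropy method [13] aims at when it simulates the rare event $A$. Part (a) bounds the probability that this law hits $A$, whatever the dimension and the tails of the summands.

### 3.2 Two slow instances

Both instances are linear functions of independent bits. In the first, there are two ways to be selected, and recombination keeps destroying the more common one.

**Lemma 6** *Let $k=\log^*n-4\ge1$. There is an instance without overlap, on $n+1$ bits, with $\alpha(0)>2^{-n}$ and $\alpha(k)<1/2$.*

**Proof:** Let
$$f=nx_{n+1}+x_1+\cdots+x_n,\qquad\beta=n.$$
A point is selected if and only if $x_{n+1}=1$ or $x_1=\cdots=x_n=1$.

Describe a population by $q=P(x_{n+1}=1)$ and a number $\ell$ with $P(x_i=0)=\ell/n$ for all $i\le n$. Put $z(\ell)=(1-\ell/n)^n$. Then $\alpha=q+(1-q)z(\ell)$, and one generation maps $(q,\ell)$ to $(q',\ell')$, where
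$$\frac{q'}{1-q'}=\frac{q}{1-q}\cdot\frac1{z(\ell)},\qquad\ell'=\ell q'. \tag{8}$$
For $\ell\le n/2$ we have $e^{-2\ell}\le z(\ell)\le e^{-\ell}$.

We run (8) backwards. Start from $(q_0,\ell_0)=(1/4,2)$, and define
$$\ell_{j+1}=\frac{\ell_j}{q_j},\qquad\frac{q_{j+1}}{1-q_{j+1}}=\frac{q_j}{1-q_j}\,z(\ell_{j+1}),$$
for as long as $\ell_{j+1}\le n/2$. One generation maps state $j+1$ to state $j$.

**Claim 1** If state $j$ is defined, then $\ell_{j+1}\le e^{4\ell_j}$.

For $j=0$ we have $\ell_1=8$. For $j\ge1$, the recursion gives
$$\frac1{q_j}\le\frac1{q_{j-1}z(\ell_j)},\qquad\frac1{q_{j-1}}=\frac{\ell_j}{\ell_{j-1}}\le\ell_j.$$
Hence $\ell_{j+1}\le\ell_j^2e^{2\ell_j}\le e^{4\ell_j}$.

**Claim 2** States $0,\dots,k$ are defined.

Let $e_0=1$ and $e_{j+1}=\exp(e_j)$. Then $8\ell_0\le e_3$. By Claim 1 and $\ell_j\ge2$, we have $8\ell_{j+1}\le\exp(8\ell_j)$. Induction gives $8\ell_j\le e_{j+3}$ for $j\le k$. The definition of $\log^*$ gives $e_{k+3}<n$, so $\ell_j\le n/8$ at each of these steps.

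Start the algorithm in state $k$. Then $\alpha(0)>z(\ell_k)\ge2^{-n}$. After $k$ generations it is in state $0$, so $\alpha(k)\le\frac14+e^{-2}<\frac12$. ∎

This family also shows that the bound $10^{-4}/\ln(e/\alpha)$ in Theorem 5(a) is optimal up to a factor of order $\ln\ln(1/\alpha)$. For large $n$, take $\ell=n/2$ and choose $q$ so that $q'=2(\ln n)/n$. Then $2^{-n}<\alpha\le2^{1-n}$, while $\alpha'\le q'+e^{-\ell'}\le3(\ln n)/n$.

**Lemma 7** *For $m\ge2$ and $0<\varepsilon\le1/4$, there is an instance without overlap, on $m$ bits, with $\alpha(0)>1/2$ and*
$$\alpha(t)<1-\varepsilon\qquad\text{for all }t\le\frac1{8\varepsilon\varphi_m(\varepsilon)}.$$

**Proof:** Let $f=x_1+\cdots+x_m$ and $\beta=1$, and let each bit be zero with probability $r(t)$. The rejected fraction is $u(t)=r(t)^m$, and
$$r(t+1)=r(t)\,\frac{1-r(t)^{m-1}}{1-r(t)^m}=r(t)\left(1-\frac{u(t)\,\varphi_m(u(t))}{m(1-u(t))}\right).$$
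Bernoulli's inequality gives
$$u(t)-u(t+1)\le\frac{u(t)^2\varphi_m(u(t))}{1-u(t)}.$$
Take $u(0)=3\varepsilon/2$. While $u(t)\ge\varepsilon$, the right side is at most $3.6\,\varepsilon^2\varphi_m(\varepsilon)$. In the stated number of generations, $u$ therefore falls by at most $0.45\varepsilon$. ∎

Both instances can be made to satisfy the regularity assumptions of [1]. Give each variable the uniform density on $[0,1]$, and represent each bit by a step function with the required initial probabilities. Add 1 to every subfunction and adjust $\beta$. Then lower $\beta$ by $1/2$, so that no value of $f$ equals it.

Now approximate each subfunction almost everywhere by positive, continuous, strictly increasing functions. The indicators of the selected sets converge almost everywhere. By (2), induction on $t$ and bounded convergence, $\alpha(t)$ converges for each fixed $t$. The conclusions of Lemmas 6 and 7 are finitely many strict inequalities, so they hold for a close enough approximation. The same argument allows us to add further blocks with constant subfunctions.

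### 3.3 The case without overlap

**Theorem 8** *For all $m\ge2$ and $0<\delta\le1/2$,*
$$\big|\,T(m,\delta,1/2)-\log^*\min\{m,1/\delta\}\,\big|\le C. \tag{9}$$
*If also $0<\varepsilon\le1/4$, then*
$$cM\le T(m,\delta,\varepsilon)\le CM,\qquad M=\log^*\min\{m,1/\delta\}+\frac1{\varepsilon\varphi_m(\varepsilon)}. \tag{10}$$
*The lower bounds remain true for positive, continuous, strictly increasing subfunctions on $[0,1]$ with the uniform initial density.*

**Proof:** We begin with the lower bounds. Apply Lemma 6 with $n=\min\{m-1,\lfloor\log_2(1/\delta)\rfloor\}$, adding constant subfunctions if necessary. Since $\log^*n\ge\log^*\min\{m,1/\delta\}-O(1)$, this proves the lower bound in (9). If $\log^*n\le4$, that bound is trivial.

Lemma 7 gives $T(m,\delta,\varepsilon)\ge1/(8\varepsilon\varphi_m(\varepsilon))$. By (3),
$$\frac1{\varepsilon\varphi_m(\varepsilon)}\ge\frac1{2\sqrt\varepsilon}\ge1. \tag{11}$$
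Together with $T(m,\delta,\varepsilon)\ge T(m,\delta,1/2)$, these bounds prove the lower bound in (10). The last assertion of the theorem was shown at the end of Section 3.2.

For the upper bounds, recall that $\alpha(t)$ is nondecreasing. We follow it through three phases.

*First phase.* Let $y(t)=1/(2\cdot10^4\alpha(t))$. Theorem 5(a) gives $y(1)\le\min\{m,1/\delta\}$. It also gives
$$y(t+1)\le\tfrac12\ln\big(2\cdot10^4e\,y(t)\big)\le\ln y(t)\qquad\text{whenever }y(t)\ge2\cdot10^4e.$$
Thus $\alpha(t)$ exceeds an absolute positive constant after at most $1+\log^*\min\{m,1/\delta\}$ generations.

*Second phase.* By Theorem 5(b), $O(1)$ further generations bring $\alpha(t)$ above $1-\varepsilon_0$. This completes the proof of (9).

*Third phase.* For $\varepsilon\le u\le1/2$ we have
$$\varphi_m(\varepsilon)=\varphi_m(u)+u^{-1/m}\varphi_m(\varepsilon/u).$$
By (3), $u^{-1/m}=1+\varphi_m(u)/m\le2\varphi_m(u)$ and $\varphi_m(\varepsilon/u)\le2\sqrt{u/\varepsilon}$. Therefore
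$$\varphi_m(\varepsilon)\le5\varphi_m(u)\sqrt{u/\varepsilon}.$$
Put $u(t)=1-\alpha(t)$ and $\gamma=\sqrt\varepsilon\,\varphi_m(\varepsilon)/40$. While $\varepsilon<u(t)<\varepsilon_0$, Theorem 5(c) now gives
$$u(t+1)\le u(t)-\gamma\,u(t)^{3/2}.$$
So either $u(t+1)=0$ or $u(t+1)^{-1/2}\ge u(t)^{-1/2}+\gamma/2$. This phase therefore lasts at most $1+80/(\varepsilon\varphi_m(\varepsilon))$ generations. With (11), this proves the upper bound in (10). ∎

For fixed $m$, the quantity $1/(\varepsilon\varphi_m(\varepsilon))$ has order $\varepsilon^{-(m-1)/m}$. Its supremum over $m$ is $1/(\varepsilon\ln(1/\varepsilon))$. Inverting these gives the rates $t^{-m/(m-1)}$ and $1/(t\ln t)$ stated in the introduction.

### 3.4 The case with overlap

We now allow $X_0\ne\emptyset$. As in [1], we reduce to the previous case by conditioning on $X_0$.

**Theorem 9** *Let $m\ge2$, $0<\delta\le1/2$ and $0<\varepsilon\le1/4$, and let $M$ be as in (10). Every instance of (1) with $\alpha(0)\ge\delta$ satisfies $\alpha(t)\ge1-\varepsilon$ for all $t\ge CM$.*

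**Proof:** Let $\alpha_x(t)$ be the selected fraction conditional on $X_0=x$. Values $x$ with $\alpha_x(0)=0$ disappear in the first generation. For the other values, the conditional laws follow the iteration without overlap, and
$$p(x,t+1)=p(x,t)\,\alpha_x(t)/\alpha(t). \tag{12}$$
Since $\alpha_x(t+1)\ge\alpha_x(t)$, Jensen's inequality gives
$$\alpha(t+1)\ge\frac1{\alpha(t)}\int\alpha_x(t)^2p(x,t)\,dx\ge\alpha(t).$$
In particular, $\alpha(t)\ge\delta$ for all $t$.

Fix an integer $\tau\ge1$, and put $\delta'=\varepsilon\delta^\tau/2$. By (12), the set of $x$ with $\alpha_x(0)<\delta'$ has probability at most $\delta'\delta^{-\tau}=\varepsilon/2$ at time $\tau$. Suppose that
$$\tau\ge T(m,\delta',\varepsilon/2). \tag{13}$$
Then all other $x$ have $\alpha_x(\tau)\ge1-\varepsilon/2$, and so $\alpha(\tau)\ge(1-\varepsilon/2)^2\ge1-\varepsilon$.

It remains to choose $\tau$. Since $\ln(1/\delta')=\ln(2/\varepsilon)+\tau\ln(1/\delta)$,
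$$\log^*\min\{m,1/\delta'\}\le\log^*\min\{m,1/\delta\}+\log^*(1/\varepsilon)+\log^*\tau+O(1).$$
By (11), $\log^*(1/\varepsilon)=O(M)$ and $M\ge1$. Also $\varphi_m(\varepsilon/2)\ge\varphi_m(\varepsilon)$. Theorem 8 therefore gives $T(m,\delta',\varepsilon/2)\le C(M+\log^*\tau)$. Hence (13) holds when $\tau$ is the ceiling of a sufficiently large absolute multiple of $M$. ∎

Instances without overlap are a special case, so Theorem 9 is sharp. For the problem studied in [1], it takes the following form.

**Corollary 10** *Let $m=2$, with or without overlap, and let the threshold be constant. For any initial density with $\alpha(0)>0$, factorized or not,*
$$1-\alpha(t)\le C/t^2\qquad\text{for all }t\ge1.$$
*Conversely, for each $t\ge1$ there is an instance on $[0,1]^2$, with positive, continuous, strictly increasing subfunctions and the uniform initial density, for which $1-\alpha(t)>1/(256t^2)$.*

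**Proof:** The density $p(X,1)$ factorizes. It is positive almost everywhere on the set where $p^s(X,0)$ is positive, so $\alpha(1)>0$. For $m=2$ we have $M=O(\varepsilon^{-1/2})$, whatever $\delta$ is. Applying Theorem 9 from time 1 gives the upper bound. For the converse, use the continuous version of Lemma 7 with $\varepsilon=(16t)^{-2}$, together with (3). ∎

## 4 Conclusion

We have determined, up to absolute constants, how quickly the infinite-population FDA comes to satisfy a constant threshold on sums of subfunctions with at most one common overlap. For two subfunctions, the limit in Zhang's lemma is approached at the worst-case rate $t^{-2}$. With many subfunctions, an initial phase of iterated-logarithmic length appears, and the final rate deteriorates to $1/(t\ln t)$. Linear functions of bits attain both bounds.

Our results do not give a rate for a rising threshold. Nor do they cover finite populations, which need on the order of $1/\alpha(0)$ samples to select a single point in the first generation. A gap of order $\ln\ln(1/\alpha)$ also remains in the dimension-free bound of Theorem 5(a), although it does not affect the convergence time.
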